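# Polarization reduction with few new edges per vertex: Constant-factor approximations by linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polarization can be reduced by adding edges until every vertex is close to other groups, but each vertex can absorb only a few of these edges. We study this problem in unweighted undirected graphs, with a budget of $k$ new edges and an arbitrary positive limit at each vertex. For connected graphs, we give a polynomial-time constant-factor approximation for the smallest radius within which every vertex finds $p$ different groups. The budget and the limits are respected exactly, and the constant is absolute. Connectivity is not needed when the objective is the distance to a given set or the diameter. For the diameter with unrestricted $k$, the best previous ratio was logarithmic in $k$ and required connectivity. For the minimum-cardinality edge addition problem with limits and distance bound $D$, in connected graphs, we reach distance $2D+O(\log(2D/\varepsilon))$ with at most $1+\varepsilon$ times the optimal number of edges. The coefficient 2 is optimal unless P = NP.

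*Keywords:* polarization; edge addition; degree constraints; diameter; approximation algorithms; linear programming

## 1. Motivation

In a polarized network, many users are far from anyone who holds a different view. Interian et al. (2021) proposed to repair this by the smallest possible intervention. Their minimum-cardinality edge addition problem (MinCEAP) asks for the fewest new edges that bring every vertex of a group $A$ within distance $D$ of the rest of the graph. They proved its decision version NP-complete and solved it by integer programming.

Two of their aims remain outside that model. First, they note that a vertex cannot realistically receive many new edges, but the model imposes no such limit. Second, they want to depolarize the whole network, and do so by merging solutions computed separately for each group. Once limits are imposed, the groups compete for the same capacity. Even the problem for one group changes. A small minority cannot be joined directly to everyone who needs it, so some new edges must serve as relays inside the majority.

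Edge addition with a bounded increase in degree goes back to Chung and Garey (1984). Bokhari and Raza (1986) showed that adding a matching can give any connected graph on $n$ vertices diameter $O(\log n)$. Tan et al. (2017) obtained this with $O(n/\log n)$ edges. Without degree limits, Bilò et al. (2012) achieve diameter $2D^*+2$, where $D^*$ is the optimum for $k$ edges.

The closest work is that of Adriaens and Gionis (2022), who minimize the diameter with $k$ new edges and at most $\delta$ per vertex. In connected graphs they obtain diameter $2D^*+O(1+\log_{\delta+1}k)$, and hence a logarithmic ratio. They also obtain a constant ratio for $k\le\sqrt{\delta n}-1$, and ratio $O(1/\gamma)$ for $k=O(n^{1-\gamma})$. These bounds leave open the case of a large budget and an optimum much smaller than $\log k$. To our knowledge, no constant ratio was known there, even when the new edges must form a matching.

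We give a constant ratio for the diameter in every unweighted graph, for every budget and all positive limits. In connected graphs we do the same for depolarization of the whole network, with any number of groups. Section 2 states the problem and the results and discusses their limits. Section 3 develops an integer programming formulation and the rounding of its relaxation. Section 4 derives the guarantees, and Section 5 concludes.

## 2. Problem formulation and complexity

### 2.1. Basic assumptions

Let $G=(V,E)$ be an unweighted undirected graph with $n$ vertices and distance $d$. Any two vertices may be joined, and $G+F$ is the graph obtained by adding the edge set $F$.

Each vertex has an integer limit $b(v)\ge1$, which may be capped at $n$ in the input. We say that $v$ has $b(v)$ *ports*, and write $b(W)$ for the number of ports in $W\subseteq V$. A new edge occupies one port at each end. A set $F$ is *valid* if it can be placed without using any port twice. Loops and duplicate edges produced by our constructions can be dropped without changing any distance.

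### 2.2. Approach

**Degree-bounded edge addition problem (DBEAP)**

*Instance:* Graph $G$, limits $b$, disjoint nonempty groups $V_1,\dots,V_q\subseteq V$, integer $1\le p\le q$, budget $k$.

*Goal:* Find a valid set $F$ with $|F|\le k$ that minimizes $r(F)$, the smallest $r$ such that every ball of radius $r$ in $G+F$ meets at least $p$ groups.

The problem contains the following cases.

- The *one-group problem* has $p=q=1$ and $V_1=V\setminus A$. This is the requirement of MinCEAP.
- If the groups partition $V$, then $p=2$ depolarizes all groups at once, and $p=q$ exposes every vertex to every group.
- The *diameter problem* has singleton groups and $p=q=n$.

We assume that the optimum $D^*$ is finite and, to exclude a trivial case, positive. All constants hidden by $O(\cdot)$ below are absolute, and all algorithms are deterministic.

**Theorem 2.1.** *A valid set $F$ with $|F|\le k$ and $r(F)=O(D^*)$ can be found in polynomial time*

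*(a) for every instance of DBEAP in which $G$ is connected;*

*(b) for the one-group and diameter problems in every graph.*

**Theorem 2.2.** *Let $G$ be connected and $0<\varepsilon\le1$. Valid sets with the bounds on $r(F)$ in Table 1 can be found in polynomial time.*

Table 1. Guarantees in connected graphs, with $\lambda=\log(2D^*)$ and $\lambda_\varepsilon=\log(2D^*/\varepsilon)$

| Problem | At most $k$ edges | At most $(1+\varepsilon)k$ edges | No budget ($k=\infty$) |
|---|---|---|---|
| One group | $7D^*+O(\lambda)$ | $2D^*+O(\lambda_\varepsilon)$ | $D^*+O(\lambda)$ |
| Diameter | $8D^*+O(\lambda)$ | $4D^*+O(\lambda_\varepsilon)$ | $2D^*+O(\lambda)$ |

The proofs work for any attainable bound $D$ in place of $D^*$. In particular, for MinCEAP with limits in a connected graph, they give distance $2D+O(\log(2D/\varepsilon))$ with at most $1+\varepsilon$ times the minimum number of edges.

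We view a solution as a process in which the ports reached so far pay for further edges. Direct rounding of a fractional process can lose a constant fraction of the ports at each of $D$ steps. We therefore round only a $\Theta(1/D)$ fraction of the process, so that overlaps are rare and the total loss is polynomial in $D$. Then $O(\log D)$ doubling steps recover that loss.

### 2.3. Complexity

The coefficient 2 for one group cannot be improved, even with any constant factor more edges. The proof adapts the recursive use of set covering by Jin et al. (2025), who established the factor-2 barrier with additive error for $k$-center in unweighted graphs.

**Proposition 2.3.** *Fix $\alpha\ge1$ and $0<\eta<1$. There are arbitrarily large constants $D$ for which the following task is NP-hard, even without limits: given a connected one-group instance with $D^*\le D$, find $F$ with $|F|\le\alpha k$ and $r(F)\le(2-\eta)D$.*

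*Proof.* Let $J=\lceil2/\eta\rceil$, let $\ell$ be any positive integer, and set $\rho=J\ell$ and $D=\rho+\ell$. Then $(2-\eta)D<2\rho$.

Given a set covering instance, grow a tree from a root $e$ for each element $e$. In round $j=0,\dots,J-1$, attach to each vertex of depth $j\ell$ one path of length $\rho$ for each set $S\ni e$, and label its last vertex $(S,j)$. Labeled vertices remain leaves. Identify vertices with equal labels. Finally, join every vertex of depth at least $\rho$ to a new vertex $s$ by a path of length $\rho$, and let $V_1=\{s\}$. The graph has polynomial size.

Given a cover by $c$ sets, join $s$ to $(S,j)$ for all its sets $S$ and all $j$. These $Jc$ edges achieve distance $D$.

Conversely, suppose $r(F)<2\rho$. Each root is at distance at least $2\rho$ from $s$ in $G$, so it is at distance less than $2\rho$ in $G-s$ from an endpoint $y$ of an edge of $F$. The paths to $s$ are pendant in $G-s$, so we may move $y$ into the tree of some element $f$.

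A path from a root $e\ne f$ to $y$ first meets a labeled vertex $(S,j)$ after at least $\rho$ steps, and $e\in S$. Thus $y$ is at distance less than $\rho$ from $(S,j)$. This forces the tree path from $f$ to $y$ to use an edge of an attached path ending in $(S,j)$. The tree path uses at most one attached path from each round. Hence $J+1$ sets cover all the roots served by $y$.

Trying all values $k=Jc$ would therefore approximate set covering within $2\alpha J(J+1)$. Every constant-factor approximation of set covering is NP-hard (Dinur and Steurer, 2014). □

Connectivity cannot be dropped from Theorem 2.1(a) unless P = NP. Given $c$ sets, make each set a path with one vertex for each of its elements. Let the elements be the groups, and take $p=q$, $b\equiv2$ and $k=c-2$. Then $D^*$ is finite exactly when the sets can be split into two covers. This is the NP-complete set splitting problem in dual form (Garey and Johnson, 1979).

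## 3. Integer programming formulation and rounding

In this section $G$ need not be connected. We fix a nonempty source set $R\subseteq V$ and interpret distance from $R$ as time.

### 3.1. Time-indexed formulation

An *entry* is a pair $h=(u,t)$, with $u\in V$ and $t$ a positive integer. It represents a new edge arriving at $u$ at time $t$, with the other endpoint unspecified. It *reaches* $w$ by time $\tau$ if $t+d(u,w)\le\tau$.

A *schedule* $x$ gives nonnegative weights to finitely many entries. Its total weight is $|x|$, and it has *horizon* $D$ if it uses only times up to $D$. Integral schedules are treated as multisets.

Let $X_\tau(x)$ be the weight of the entries with time at most $\tau$. Put $z_{w\tau}(x)=1$ if $d(w,R)\le\tau$. Otherwise, let $z_{w\tau}(x)$ be the weight of the entries that reach $w$ by time $\tau$, capped at 1. The schedule reaches $w$ by time $\tau$ if $z_{w\tau}(x)=1$. Define

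$$Z_\tau(x)=\sum_w b(w)z_{w\tau}(x),\qquad \sigma_\tau(x)=Z_\tau(x)-X_\tau(x)-X_{\tau+1}(x).$$

The function $Z_\tau(x)$ is nondecreasing in $\tau$ and in $x$, and concave in $x$. We call $x$ *admissible* if $\sigma_\tau(x)\ge0$ for all $\tau\ge0$.

**Lemma 3.1.**

*(a) If $F$ is valid, some admissible integral schedule of horizon $D$ and size at most $|F|$ reaches, by time $D$, every vertex within distance $D$ of $R$ in $G+F$.*

*(b) An admissible integral schedule $S$ can be converted in polynomial time into a valid set $F$ with $|F|\le|S|$, such that every vertex reached by time $\tau$ is within distance $\tau$ of $R$ in $G+F$.*

*Proof.* (a) Take a breadth-first forest from $R$ in $G+F$, up to depth $D$. For each new edge in it, record the deeper endpoint and its depth as an entry. Every vertex of depth $\tau$ is reached by time $\tau$. The deeper ends of $X_\tau$ edges and the shallower ends of $X_{\tau+1}$ edges occupy distinct ports of depth at most $\tau$, so $\sigma_\tau\ge0$.

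(b) Process the entries in order of time. Skip $(u,t)$ if $u$ is already within distance $t$ of $R$. Otherwise $u$ has a free port, because all endpoints used so far are within distance $t$.

Consider the $Z_{t-1}$ ports that $S$ reaches by time $t-1$. All are already within distance $t-1$ of $R$. Each edge made for an earlier time uses at most two of them, and each edge already made for time $t$ uses one. The number in use is thus at most

$$2X_{t-1}+(X_t-X_{t-1}-1)<Z_{t-1}.$$

Join $u$ to a free one. □

Consequently, MinCEAP with limits is described exactly by the following model, with $R=V\setminus A$, $1\le t\le D$ and $0\le\tau\le D$:

$$\min\ \sum_{u,t}x_{ut}\tag{1}$$

subject to

$$z_{w\tau}\le\sum_{(u,t):\,t+d(u,w)\le\tau}x_{ut},\qquad\forall w,\tau:\ d(w,R)>\tau,\tag{2}$$

$$X_\tau(x)+X_{\tau+1}(x)\le\sum_w b(w)z_{w\tau},\qquad\forall\tau,\tag{3}$$

$$z_{wD}=1,\qquad\forall w,\tag{4}$$

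$$0\le z\le1,\qquad x\ge0\text{ integral}.\tag{5}$$

Distance-indexed variables also appear in the third formulation of Interian et al. (2021). Constraints (3) are what account for the limits.

### 3.2. Rounding a small fraction of a schedule

For an integer $D\ge1$, set
$$m=D+1,\qquad\theta=\frac1{10m},\qquad P=204m^4.$$

Let $x$ be admissible, and let $x^{(j)}$ keep only its entries of time at most $j$. For $\tau<j$ we have $\sigma_\tau(x^{(j)})=\sigma_\tau(x)$. For $\tau\ge j$,

$$\sigma_\tau(x^{(j)})\ge Z_j(x)-2X_j(x)\ge X_{j+1}(x)-X_j(x)\ge0.\tag{6}$$

Thus truncations are admissible.

The next proof deals with large marginal gains before rounding, as Chekuri et al. (2010) do for several submodular objectives.

**Lemma 3.2.** *Given an admissible schedule $x$ of horizon $D$, one can find in polynomial time an integral schedule $S$ of horizon $D$ with $|S|\le|x|+P$ and*
$$\sigma_\tau(S)\ge\theta^2Z_{\min(\tau,D)}(x)-P\qquad\text{for all }\tau\ge0.$$

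*Proof.* It suffices to treat the $m$ times $0\le\tau\le D$, since $\sigma_\tau(S)$ does not decrease afterward.

*Creating slack.* Let $y=\frac1m\sum_{j=0}^Dx^{(j)}$. By concavity and (6),

$$m\sigma_\tau(y)\ge\sum_{j<\tau}\bigl(X_{j+1}(x)-X_j(x)\bigr)+Z_\tau(x)-2X_\tau(x)=Z_\tau(x)-X_\tau(x)\ge\tfrac12Z_\tau(x).\tag{7}$$

If $y=0$, take $S=\emptyset$. Otherwise write $Y_\tau=Z_\tau(y)\le Z_\tau(x)$.

The *gain* of an entry $h$ at time $\tau$ is $Z_\tau(S+h)-Z_\tau(S)$. Gains do not increase as $S$ grows. Summing over the vertices that $S$ has not reached gives

$$\sum_hy_h\bigl(Z_\tau(S+h)-Z_\tau(S)\bigr)\ge Y_\tau-Z_\tau(S).\tag{8}$$

*Large gains.* Start with $S=\emptyset$, and call $\tau$ *open* while $Z_\tau(S)<\theta Y_\tau$. As long as some entry has gain at least $\theta^3Y_\tau/m$ at an open time $\tau$, add it. Each time accounts for at most $m/\theta^2$ additions, so at most $100m^4$ entries are added. From now on, all gains at an open time $\tau$ are smaller than $\theta^3Y_\tau/m$.

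*Small gains.* We add $J=\lceil\theta|y|\rceil$ further entries, one at a time. Put
$$\mu_\tau=(1-\theta)Y_\tau/|y|,\qquad\pi_\tau=X_\tau(y)/|y|.$$

At each step, consider a random entry $h$ with distribution $y/|y|$. If $\tau$ is open, its mean gain at $\tau$ is at least $\mu_\tau$ by (8). Scale these gains down by a common factor to obtain *credits* $g_\tau(h)$ with mean exactly $\mu_\tau$. If $\tau$ is not open, put $g_\tau(h)=\mu_\tau$. Form the vector $\xi(h)$ with coordinates

$$\frac{g_\tau(h)-\mu_\tau}{\sqrt{\theta^3Y_\tau\mu_\tau/m}}\qquad\text{and}\qquad\frac{\mathbf 1[h\text{ has time}\le\tau]-\pi_\tau}{\sqrt{\pi_\tau}},$$

omitting the second one when $\pi_\tau=0$. There are at most $2m$ coordinates, each with mean zero and variance at most 1. Hence some $h$ in the support of $y$ increases the squared norm of the running sum of these vectors by at most $2m$. Add such an entry.

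At the end, every coordinate of the sum has absolute value at most $\sqrt{2mJ}$. We use the inequality $\sqrt{ac}\le\theta a+c/(4\theta)$. The total credit at time $\tau$ is at least

$$J\mu_\tau-\sqrt{2\theta^3Y_\tau J\mu_\tau}\ge(1-\theta)J\mu_\tau-\tfrac12\theta^2Y_\tau\ge(\theta-3\theta^2)Y_\tau.$$

If $\tau$ is still open, its credits never exceeded its gains. So, whether or not it is open,
$$Z_\tau(S)\ge(\theta-3\theta^2)Y_\tau.$$

In the same way,
$$X_\tau(S)\le100m^4+(1+\theta)J\pi_\tau+\frac m{2\theta}\le(\theta+\theta^2)X_\tau(y)+\frac P2.$$

Taking $\tau=D$ bounds $|S|$. Finally, $X_\tau(y)+X_{\tau+1}(y)\le Y_\tau$, so (7) gives
$$\sigma_\tau(S)\ge\theta\sigma_\tau(y)-4\theta^2Y_\tau-P\ge(5\theta^2-4\theta^2)Z_\tau(x)-P.\qquad\square$$

### 3.3. Reaching prescribed centers

The following theorem is the main tool. Its doubling step is a counting version of the trees of small connected pieces used by Adriaens and Gionis (2022).

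**Theorem 3.3.** *Let $x$ be an admissible schedule of horizon $D$, let $\Lambda\ge1$, and let $0<\varepsilon\le1$. Let $c_1,\dots,c_N$ be vertices, called centers, that are pairwise more than 18 apart and lie in components with at least 10 ports. Suppose they have deadlines $t_1\le\dots\le t_N$ in $\{0,\dots,D\}$ with $i\le\Lambda Z_{t_i}(x)$ for every $i$. Then one can find in polynomial time a valid set $F$ with $|F|\le(1+\varepsilon)N$ and*
$$d_{G+F}(c_i,R)\le t_i+O\bigl(\log(2D\Lambda/\varepsilon)\bigr)\qquad\text{for every }i.$$

*Proof.* Give each center a *block* of 10 ports within distance 9 of it. The blocks are disjoint. Let $Q=\lfloor\varepsilon N/20\rfloor$.

If $Q<P$, join the blocks in a balanced binary tree and join its root to $R$. This takes $N<20P/\varepsilon$ edges and gives distances $O(\log(2D/\varepsilon))$. Assume from now on that $Q\ge P$.

*Step 1: a small backbone.* Let $T$ be the first time up to $D$ with $Z_T(x)\ge Q$, or $T=D$ if there is none. Then $|x^{(T)}|<Q$, because $X_T(x)\le Z_{T-1}(x)$ when $T\ge1$. Put
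$$W_\tau=\min\{Z_{\min(\tau,D)}(x),\,Q\}.$$
Lemma 3.2, applied to $x^{(T)}$, gives $S_0$ with $|S_0|\le2Q$ and $\sigma_\tau(S_0)\ge\theta^2W_\tau-P$.

Let $L=20+10\lceil\log_2(P+6)\rceil$. Obtain $S_1$ by delaying all entries of $S_0$ by $L$ and adding the entry $(c_1,1)$. Define the nondecreasing quotas

$$\kappa_t=\begin{cases}0,&0\le t<10,\\ 1,&10\le t<L,\\ \lceil\theta^2W_{t-L}/4\rceil,&t\ge L.\end{cases}$$

For $t<L$, only $(c_1,1)$ contributes to $X_t(S_1)+X_{t+1}(S_1)$. Moreover, $S_1$ reaches at least one port at time 0, two at time 1 and ten at time 10. Hence $\sigma_t(S_1)\ge4\kappa_t$ for $t<L$. For $t\ge L$,
$$\sigma_t(S_1)\ge\sigma_{t-L}(S_0)-2\ge4\kappa_t-(P+6).$$

*Step 2: doubling.* Set $\nu_t=0$ for $t\le0$, and
$$\nu_{t+1}=\min\bigl\{N,\ \max\{\kappa_t,\,2\nu_{t-9}\}\bigr\}\qquad(t\ge0).$$
This sequence is nondecreasing and satisfies

$$\nu_{t+1+10j}\ge\min\{N,2^j\kappa_t\}\qquad(j\ge0).\tag{9}$$

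Since $\kappa_{10}=1$ and $N\ge20P$, it follows that $\nu_{t-9}\ge P+6$ for $t\ge L$. Put $H=10Q$. As $|S_1|\le2Q+1$ and $\kappa_t\le Q$, for every $t$ we obtain

$$X_t(S_1)+X_{t+1}(S_1)+4\kappa_t\le\min\{H,Z_t(S_1)\}+\nu_{t-9}.\tag{10}$$

*Step 3: combining the two.* Mark the first $H$ ports reached by $S_1$, or all the ports it ever reaches if there are fewer. Since $N\ge2H$, there are $H$ centers $c'_1,\dots,c'_H$ whose blocks contain no marked port. Let $a_i=\min\{t:\nu_t\ge i\}$. Obtain $S_2$ from $S_1$ by adding $(c_i,a_i)$ for $i\le N$ and $(c'_i,a_i)$ for $i\le H$.

The added entries contribute at most $4\nu_{t+1}\le4\kappa_t+8\nu_{t-9}$ to $X_t+X_{t+1}$. By (10),

$$X_t(S_2)+X_{t+1}(S_2)\le\min\{H,Z_t(S_1)\}+9\nu_{t-9}.\tag{11}$$

We check that $Z_t(S_2)$ is at least the right-hand side.

- If $\nu_{t-9}\le H$, then by time $t$ the schedule reaches $\min\{H,Z_t(S_1)\}$ marked ports. It also reaches $10\nu_{t-9}$ unmarked ports in the blocks of the $c'_i$.
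- If $\nu_{t-9}>H$, then the blocks of the $c_i$ alone supply $10\nu_{t-9}\ge H+9\nu_{t-9}$ ports.

Thus $S_2$ is admissible. Its size is at most $N+12Q+1\le(1+\varepsilon)N$.

*Step 4: deadlines.* We have $i\le\Lambda Z_{t_i}(x)$ and $i\le N\le40Q/\varepsilon$. Therefore
$$i\le\frac{40\Lambda}{\varepsilon}W_{t_i}\le\frac{160\Lambda}{\varepsilon\theta^2}\,\kappa_{L+t_i}.$$
By (9), $a_i\le t_i+L+1+10\lceil\log_2(160\Lambda/(\varepsilon\theta^2))\rceil$. Lemma 3.1(b) completes the proof. □

## 4. Approximation results

Each algorithm tries all $D\in\{1,\dots,n\}$ and keeps the best valid set of permitted size. We may therefore assume that some valid $F^*$ has $|F^*|\le k$ and $r(F^*)\le D$. Graphs with fewer than 10 vertices are handled by enumeration.

### 4.1. One group and diameter

*Proof of Theorem 2.2.* Take $R=V_1$ for the one-group problem, and $R=\{s\}$ with $s$ arbitrary for the diameter problem. By Lemma 3.1(a), the linear relaxation of (1)–(5) yields an admissible $x$ with $|x|\le k$ and $Z_D(x)=b(V)$.

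*One group, $(1+\varepsilon)k$ edges.* We filter the fractional solution in the manner of Lin and Vitter (1992). Let $\eta=\varepsilon/3$, and consider the vertices $v$ with $d(v,R)>D$. The entries that reach $v$ by time $D$ have total weight at least 1. Let $t_v$ be the first time at which these entries have weight at least $\eta/D$. Let $\Gamma(v)$ consist of those among them with time at least $t_v$. Its weight is at least $1-\eta$.

Scan these vertices in any order. Make $v$ a center, with deadline $t_v$, unless it is within $2D-t_c+18$ of an earlier center $c$. If $\Gamma(v)$ meets $\Gamma(c)$, then $d(v,c)\le2(D-t_c)$. The sets $\Gamma(c)$ of the centers are therefore disjoint.

It follows that $N\le k/(1-\eta)$. It also follows that at most $(D/\eta)X_t(x)\le(D/\eta)Z_t(x)$ centers have deadline at most $t$. Apply Theorem 3.3 with $\Lambda=D/\eta$ and with $\eta$ in place of $\varepsilon$. It uses at most $\frac{1+\eta}{1-\eta}k\le(1+\varepsilon)k$ edges. A vertex served by center $c$ ends up within
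$$(2D-t_c+18)+t_c+O(\log(2D/\varepsilon))$$
of $R$, as required.

In the remaining cases all deadlines equal $D$ and $\Lambda=1$. We use Theorem 3.3 with $\varepsilon=1$, except when $(1+\varepsilon)k$ edges are allowed.

*One group, $k$ edges.* Among the vertices more than $3D$ from $R$, choose a maximal set of centers pairwise more than $6D+18$ apart. Pair each center with the vertex $2D$ steps along a shortest path to $R$. These $2N$ vertices are more than $D$ from $R$ and pairwise at least $2D$ apart. Each is within $D-1$ of an entry of the schedule obtained from $F^*$, and these entries are distinct. Hence $2N\le k$, and Theorem 3.3 gives distance $7D+O(\log2D)$ within the budget.

*One group, no budget.* Use a maximal set of centers pairwise more than 18 apart.

*Diameter.* We use the following fact: if adding $k$ edges gives diameter at most $D$, then $G$ has at most $k+1$ vertices pairwise more than $D$ apart (Bilò et al., 2012; see also Adriaens and Gionis, 2022, Proposition 2).

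Choose a maximal set $\{s,c_1,\dots,c_N\}$ with pairwise distances greater than $\rho$. Theorem 3.3 gives diameter $2(D+\rho)$ plus the logarithmic term.

- Without a budget, take $\rho=18$.
- For $(1+\varepsilon)k$ edges, take $\rho=D+18$, so that $N\le k$.
- For $k$ edges, take $\rho=3D+18$. If $N\ge1$, pair each chosen vertex with one at distance $D+1$ from it. The resulting $2N+2$ vertices are pairwise more than $D$ apart, so $2N\le k$. □

### 4.2. Several groups

We first show how to remove a constant-factor violation of the limits.

**Lemma 4.1.** *Let $G$ be connected. Suppose that $F$ has at most $8b(v)$ edges at each vertex $v$, and that $36|F|\le b(V)$. One can find in polynomial time a valid $F'$ with $|F'|\le3|F|$ and $d_{G+F'}\le51\,d_{G+F}$.*

*Proof.* The vertices of a connected graph can be ordered, in polynomial time, so that consecutive ones are at distance at most 3 (Sekanina, 1960). List the ports in this order and cut the list into runs of nine. There are at least $4|F|$ full runs, each of diameter at most 24.

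Assign the edge ends of $F$ to ports of their vertices, at most eight per port. At most $2|F|$ ports are used, so each used port can be given its own run containing no used port. Join the used port to one port of its run, and move its edge ends to the other eight. Each edge of $F$ is replaced by a path of length at most $3+2\cdot24$. □

*Proof of Theorem 2.1(a).* We may assume $k\le b(V)/2$.

*Centers.* Call a vertex *satisfied* if its ball of radius $360D$ in $G$ meets $p$ groups. Choose a maximal set of $N$ unsatisfied centers pairwise more than $720D$ apart. It suffices to bring $p$ groups within $O(D)$ of each center, and we may assume $N\ge1$.

Since $G$ is connected, each center has vertices at distances $0,2D,\dots,358D$ from it. Choose one at each distance. None of them sees $p$ groups within distance $D$ in $G$, so each is within $D-1$ of an endpoint of $F^*$. They are pairwise at least $2D$ apart, and therefore

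$$180N\le2k\le b(V).\tag{12}$$

*A few roots reach many vertices.* A *panel* is a set of $p$ vertices from different groups. Compute a maximum family of disjoint panels by network flow. Its size $M$ satisfies $1\le M\le n/p$.

Consider a maximal set of vertices pairwise more than $2D$ apart in $G+F^*$. Their balls of radius $D$ in that graph are disjoint, and each contains a panel. So there are at most $M$ such vertices, and their balls of radius $2D$ cover $V$.

Put $a=\min\{M,\lceil N/p\rceil\}$. At most $a$ of these balls suffice to cover $an/M$ vertices. Also $an/M\ge N$: if $a=M$ this says $n\ge N$, and otherwise it follows from $n/M\ge p$.

*Gathering the centers.* Double all limits, add an isolated vertex $s$ with limit $a$, and let $R=\{s\}$. Add to $F^*$ an edge from $s$ to the middle of each of those balls. This is valid in the new instance and brings at least $N$ vertices within distance $2D+1$ of $s$.

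By Lemma 3.1(a), the linear program that maximizes $Z_{2D+1}(x)$ over admissible schedules of horizon $2D+1$ has value at least $N$. Apply Theorem 3.3 with all deadlines $2D+1$ and $\Lambda=\varepsilon=1$, and then delete $s$. We obtain at most $2N$ edges that put each center within $O(D)$ of a former neighbor of $s$. The centers thus fall into at most $a$ classes, each of diameter $O(D)$.

*Supplying the groups.* If $p\ge N$, there is one class. If some vertex is satisfied, join it to a center. If none is, every vertex is near a center, so the whole graph now has diameter $O(D)$.

If $p<N$, then $ap\le2N$. Call a class *large* if it has at least $p/4$ centers. The other classes hold at most $ap/4\le N/2$ centers. Give each large class its own panel, and join each vertex of the panel to a center of the class, with at most four such edges per center. Join the centers of the other classes to distinct centers of large classes.

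In both cases every vertex now has $p$ groups within distance $O(D)$. We have used at most $5N$ edges, with at most $2b(v)+6\le8b(v)$ at each vertex $v$. By (12), Lemma 4.1 applies and gives a valid solution with at most $15N\le k$ edges. □

### 4.3. Disconnected networks

Here every component needs an edge, so the budget may have no slack. We reach some components with Theorem 3.3 and spend exactly one edge on each of the others. The choice is made by a basic solution of an assignment program, as in Lenstra et al. (1990).

*Proof of Theorem 2.1(b).* It suffices to bring every vertex within $O(D)$ of a vertex $s$. For the diameter, $s$ is arbitrary. For one group, contract $V_1$ to $s$, as in Interian et al. (2021), and give it the limit $b(V_1)$. Let $K_0$ be the component of $s$.

*Step 1: normalization.* Remove the components other than $K_0$ that have a single port. Suppose there are $j$ of them and $B$ ports remain. In $F^*$ each is joined to one of these $B$ ports, so the remaining instance is solvable with budget
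$$\min\{k-j,\ \lfloor(B-j)/2\rfloor\}.$$
Any solution within this budget leaves enough edges and ports to attach the removed vertices. We may thus assume that each of the $c$ components other than $K_0$ has at least two ports. Write $k=c+e$, where $e\ge0$.

Call a component other than $K_0$ *small* if it has fewer than 10 ports, and *big* otherwise. Take the schedule built from $F^*$ in Lemma 3.1(a). Keep only one earliest entry in each small component, and change every time $t$ to $9t-8$.

Small components have diameter at most 8, so a vertex of breadth-first depth $\tau$ is still reached by time $9\tau$. Each surviving edge therefore has its shallower endpoint reached before its entry time, and the count of ports in Lemma 3.1(a) still proves admissibility. Call this schedule $S^*$. It reaches every vertex by time $D'=9D$.

*Step 2: centers.* In each component $K$, choose a maximal set $C_K$ of vertices pairwise more than $8D'$ apart, with $s\in C_{K_0}$. Let $h_K$ be the number of entries of $S^*$ in $K$, counting $s$ as one more entry of $K_0$.

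If $|C_K|\ge2$, pair each of its vertices with one at distance $3D'$. This gives $2|C_K|$ vertices pairwise more than $2D'$ apart, so $h_K\ge2|C_K|$. Since $\sum_K(h_K-1)\le e$,

$$\sum_K(|C_K|-1)\le e/2.\tag{13}$$

*Step 3: early and late components.* Each $K\ne K_0$ must choose one of the following options.

- An entry $(u,t)$ that reaches all of $K$ by time $D'$. Its *value* at time $\tau$ is the number of ports it reaches by then, minus $\mathbf1[t\le\tau]+\mathbf1[t\le\tau+1]$.
- If $K$ is big, the option of being *early*. Its value is $b(K)-2$ at all times.

We require that at most $e$ components be early. For each $0\le\tau<D'$, we also require that $b(K_0)$ plus the sum of the chosen values be nonnegative.

In any integral schedule, a component $K\neq K_0$ contributes at most $b(K)-2$ to $\sigma_\tau$. Indeed, either none of its ports has been reached, or one of its entries is subtracted twice. Hence $S^*$ gives a feasible choice, in which the components with several entries are early.

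Compute a basic solution of the linear relaxation. There is one equation per component and there are $D'+1$ further constraints, so at most $D'+1$ components are fractional. Declare these early too, even if they are small. This preserves the constraints on values, as does declaring any further component early. The other components are *late*.

*Step 4: reaching the early components.* Take as centers the vertices other than $s$ in the sets $C_K$ of $K_0$ and of the big early components. By (13), their number $N$ exceeds the number of big early components by at most $e/2$. Thus $N\le\frac32e+D'+1$.

Apply Theorem 3.3 to a solution of the relaxation of (1)–(5), with deadlines $D$, $\Lambda=1$ and $\varepsilon=1/(10D')$. Then $\varepsilon N\le0.15e+0.2$, so $\lfloor\varepsilon N\rfloor\le e/2$. Keep only the edges on shortest paths from $s$ to the centers, and call this set $F_0$.

Declare early every component other than $K_0$ that $F_0$ touches. Let $e'$ be $|F_0|$ minus the number of these touched components. Then
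$$e'\le e/2+\lfloor\varepsilon N\rfloor\le e,\qquad e'\le2N.$$

At most $D'+1$ early components are untouched, and all of them are small. Attach them in a chain from a free port, with one edge each. Put
$$\Phi=b(K_0)+\sum_{K\text{ early}}(b(K)-2).$$
The disjoint blocks of the centers give $\Phi\ge10N-2N\ge4e'$. The number of free ports in $K_0$ and the early components is therefore $\Phi-2e'\ge\Phi/2>0$. The same count without the chain shows that a port was available to start it.

All vertices of these components are now within $O(D)$ of $s$. Indeed, $K_0$ and the components with centers are covered by their sets $C_K$ at radius $8D'$, and the others have diameter at most $2D'$.

*Step 5: reaching the late components.* Consider the late components together with an artificial isolated source of limit $\Phi$. Their chosen entries form an admissible schedule. For $\tau<D'$ this follows from Step 3, and for $\tau\ge D'$ it follows from $b(K)\ge2$.

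Lemma 3.1(b) uses one edge per late component. It arranges them in at most $\Phi$ trees of components hanging from the source, with all vertices within distance $D'$ of it. A tree of $i$ components has at least $2i$ ports and uses $2i-1$, so it has a free port.

Pair up the trees, and hang the second tree of each pair from a free port of the first. At most $\lceil\Phi/2\rceil$ trees remain attached to the artificial source. Attach them instead to the free ports from Step 4. The result is valid, has $c+e'\le k$ edges, and puts every vertex within $O(D)$ of $s$. □

## 5. Concluding remarks

Limits on the number of new edges per vertex do not prevent a constant-factor approximation of the best achievable distance. In connected unweighted graphs this holds for all groups at once, and in arbitrary unweighted graphs it holds for one group and for the diameter. For one group in a connected graph, an arbitrarily small relative increase in the number of edges gives the coefficient 2, which is optimal even without limits unless P = NP.

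The constants in our bounds are large, and we make no claim about practical performance. When $D^*$ is much larger than $\log k$, the bound of Adriaens and Gionis (2022) for the diameter of a connected graph remains better than ours.

The best coefficients under an exact budget remain open. Our proofs also use unit edge lengths and $b(v)\ge1$ to find several ports near each center. They do not cover weighted networks, vertices that accept no new edge, or restrictions on which pairs may be joined.
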